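\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\MS}{\mathrm{MS}}
\newcommand{\MT}{\mathrm{MT}}

\title{Swaps versus Steps in Qubit Routing for Commuting Gates\\
on Hardware of Bounded Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
On a quantum processor with limited connectivity, qubits have to be moved by swap gates before they can interact.
Stargalla and Wagner showed by counting that commuting gates on all pairs of $n$ qubits require $(1-o(1))\,n^2/(4\Delta-4)$ swaps on hardware of fixed maximum degree $\Delta$.
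On the line, this bound is too small by a factor of two.
We prove that it is asymptotically best possible for every fixed $\Delta\geq3$, by constructing hardware graphs that attain it.
We also determine the price in swap layers.
If $\tau n$ layers are allowed, where $\tau$ is a large constant and $n\to\infty$, then the best hardware graph of maximum degree $\Delta$ exceeds the bound by a factor of $1+\Theta_\Delta(1/\tau)$.
On the square grid and the heavy-hex lattice, our method needs asymptotically $n^2/10$ and $n^2/4$ swaps, compared to lower bounds of $n^2/12$ and $n^2/6$.
Finally, for arbitrary sets of commuting gates and $1\leq\lambda\leq n$, allowing only $\lambda$ times the minimum number of layers raises the swap count by a worst-case factor of $\Theta(n/\lambda)$, already on the line.
\end{abstract}

\section{Introduction}
A quantum processor can apply two-qubit gates only along the edges of its \emph{hardware graph}.
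All other gates have to be enabled by swap gates, and each swap is an additional source of error.
In algorithms such as the Quantum Approximate Optimization Algorithm~\cite{FGG}, large blocks of gates commute.
For such a block, the compiler only has to ensure that each interacting pair of qubits is adjacent at some time.
Stargalla and Wagner~\cite{SW} call this the \emph{Token Meeting Problem} (TMP).
They measure a solution by its number of swaps and by its number of \emph{steps}, that is, layers of disjoint swaps.

\textbf{The counting bound.}
If the hardware graph has maximum degree $\Delta$, a swap gives each of its two qubits at most $\Delta-1$ new neighbors.
Hence, for fixed $\Delta$, making all pairs of $n$ qubits meet takes at least
\begin{equation}\label{eq:counting}
    (1-o(1))\,\frac{n^2}{4\Delta-4}
\end{equation}
swaps~\cite[Proposition~3.8]{SW}.
To attain this bound, almost every swap has to create $2\Delta-2$ adjacencies that never occurred before.
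There is reason to doubt that this is possible.
A qubit that walks along a path separates the qubits it displaces and then joins them again, which wastes one adjacency per swap.
On the line, this loss is unavoidable, and the true value is twice~\eqref{eq:counting}; see Section~\ref{sec:related}.

\textbf{Swaps versus steps.}
Stargalla and Wagner give an instance on six nodes where an extra step saves a swap~\cite[Example~2.6]{SW}.
In their experiments, the best solution with the fewest steps was always close to swap-optimal~\cite[Section~5.2]{SW}.
This leaves open how strongly the two objectives can conflict.

\subsection{Our Contribution}
We show that the leading constant in~\eqref{eq:counting} cannot be improved for any fixed $\Delta\geq 3$, and we quantify how many steps are needed to approach it.
Suppose that $\tau n$ steps are allowed, where $\tau$ is a constant that is large in terms of $\Delta$.
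We construct hardware graphs of maximum degree $\Delta$ on which all pairs meet with
\[
    \Bigl(1+\frac{60}{\tau}+o(1)\Bigr)\frac{n^2}{4\Delta-4}
\]
swaps (Theorem~\ref{thm:upper}).
Conversely, we add a step-dependent term to the counting bound (Theorem~\ref{thm:lower}).
It shows that a relative excess of order $1/\tau$ is necessary on every hardware graph of maximum degree $\Delta$.
Thus,~\eqref{eq:counting} is attainable if and only if the number of steps may grow superlinearly (Corollary~\ref{cor:tradeoff}).

The graphs that attain~\eqref{eq:counting} are designed for this purpose, but the method also applies to standard lattices.
With $\mathcal{O}(n)$ steps, we obtain asymptotically $n^2/10$, $n^2/6$ and $n^2/4$ swaps on square patches of the square, hexagonal and heavy-hex lattices (Theorem~\ref{thm:lattices}).
Here a gap to the lower bounds of $n^2/12$, $n^2/8$ and $n^2/6$ remains.

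Finally, we show that the conflict between the objectives is much stronger when only some pairs have to meet.
For $1\leq\lambda\leq n$, allowing only $\lambda$ times the minimum number of steps costs a factor of $\Theta(n/\lambda)$ in swaps in the worst case, even on the line (Theorem~\ref{thm:line}).
All of our results concern large $n$, and we make no claims about devices of current size.

\subsection{Related Work}\label{sec:related}
On a line, the odd--even swap network makes all pairs meet with about $n^2/2$ swaps~\cite{Kiv,OG}.
This is asymptotically optimal by a theorem of Pach, Rubin and Tardos~\cite[Corollary~4]{PRT}, by which $n$ bi-infinite $x$-monotone curves in general position with $\Omega(n^2)$ touching pairs have $\omega(n^2)$ crossings.
Indeed, if the qubits are drawn as curves over time, then swaps are crossings, and pairs that meet without being swapped can be made to touch.

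Weidenfeller et al.~\cite{Wei} extend the network to grids and heavy-hex graphs.
Their strategy for the square grid has about $n/2$ layers of about $n/2$ swaps, and hence about $n^2/4$ swaps.
Further grid strategies are studied by Dr\u{a}goi and Egger~\cite{DE}.
Dreier et al.~\cite{Dre} use long paths with attached side qubits, as we do in Section~\ref{sec:lattices}.
They count CNOT gates in circuits that are not restricted to swap insertion, so their bounds and ours are not comparable.

The minimum number of steps in which all pairs meet is the \emph{acquaintance time} of Benjamini, Shinkar and Tsur~\cite{BST}.
Angel and Shinkar~\cite{AS} proved that it is $\mathcal{O}(\Delta n)$.
From~\cite{BST} we take the idea of splitting the tokens into groups and repeating one routine on different combinations of groups.
There, this loses a constant factor.
We avoid the loss with a packing theorem of Kim, K\"uhn, Osthus and Tyomkyn~\cite{KKOT}.
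Our hardware graphs are built from voltage lifts~\cite{GT}.

\section{Periodic Routing Approach}\label{sec:approach}
In this section, we reduce our upper bounds to a finite calculation on a periodic swap sequence.
We use the notation of~\cite{SW} and write $[n]=\{1,\dots,n\}$.

\begin{definition}
A TMP \emph{instance} $(H,A)$ consists of a connected hardware graph $H=(V,E)$ with $n$ nodes and an algorithm graph $A=(Q,C)$ on $n$ \emph{tokens}.
A \emph{placement} is a bijection $Q\to V$.
A \emph{step} swaps the tokens along the edges of a matching of $H$.
Two tokens \emph{meet} if they are on adjacent nodes initially or after some step.
A \emph{solution} is an initial placement together with steps $M_1,\dots,M_t$ such that all pairs in $C$ meet.
\end{definition}

We denote the minimum numbers of swaps and of steps by $\MS(H,A)$ and $\MT(H,A)$.
The minimum number of swaps among solutions with at most $t$ steps is $\MS(H,A,t)$, which is infinite if there is no such solution.

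A \emph{round} on a line of $k$ nodes is a set of disjoint exchanges between consecutive nodes.
The \emph{odd--even network} alternates between the odd and the even pairs of consecutive nodes.
In $k$ rounds, it exchanges every two tokens exactly once~\cite{Kiv}.
We need two standard routing facts, whose proofs are given in Appendix~\ref{app:routing}.

\begin{lemma}\label{lem:line}
For every $\Delta$, there is a constant $\kappa=\kappa(\Delta)$ such that the nodes of any connected graph of maximum degree at most $\Delta$ can be ordered into a \emph{virtual line} with the following property.
Any round on this line can be carried out in $\kappa$ steps, with at most five swaps per exchange, such that exchanged tokens meet.
\end{lemma}

\begin{lemma}\label{lem:clusters}
Let the nodes of $H$ be partitioned into connected \emph{clusters} of size at most $c$, indexed by the nodes of the $m\times m$ grid.
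Suppose that clusters with adjacent indices are joined by an edge.
Then any placement can be rearranged into any other in $\mathcal{O}(c^2m)$ steps.
\end{lemma}

\begin{definition}
A \emph{pattern} consists of a graph of bounded degree on $B\times\Z$, where $B$ is finite, and a sequence of $T$ steps, called a \emph{period}.
The graph and each step are invariant under the shift $(z,x)\mapsto(z,x+1)$.
We write $S$ for the number of swaps in a period, counted up to shifts, and we name each token after its initial node.

An element $z\in B$ is a \emph{train} with \emph{drift} $w_z$ if one period takes the token $(z,0)$ to the node $(z,w_z)$.
Let $z,z'$ be trains with $d=w_z-w_{z'}\neq0$.
A \emph{contact} of $(z,z')$ is a residue class modulo $d$ containing an \emph{offset} $a$ such that the tokens $(z,0)$ and $(z',a)$ meet in the first period.
We write $\Gamma$ for the total number of contacts, where each pair of trains is taken in one fixed order.
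\end{definition}

If the period is repeated, shift invariance implies that the tokens
\begin{equation}\label{eq:progression}
    (z,x)\quad\text{and}\quad(z',\,x+a+jd)
\end{equation}
meet in period $j+1$.
We fix one offset $a$ for each contact.
Then different choices of the contact, $x$ and $j$ give different pairs of tokens.
Informally, a pattern creates $\Gamma/S$ new meetings per swap.

A \emph{copy of length $N$} in $H$ is a subgraph of $H$ isomorphic to the part of the pattern on $B\times[N]$.
We allow nodes that are never swapped in the pattern to be \emph{missing} from a copy.

\subsection{Computing a Solution from a Pattern}
A pattern only serves certain pairs of tokens.
To serve all pairs, we run it repeatedly from placements chosen by the following theorem.

\begin{theorem}[{\cite[Theorem~1.2]{KKOT}, for a complete host graph}]\label{thm:packing}
For all $d_0$ and $\gamma>0$, there is an $R_0$ with the following property.
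If $F$ is a graph with $R\geq R_0$ vertices and maximum degree at most $d_0$, and $k\,|E(F)|\leq(1-\gamma)\binom{R}{2}$, then $K_R$ contains $k$ edge-disjoint copies of $F$.
\end{theorem}

\begin{proposition}\label{prop:transfer}
Fix a pattern with $\Gamma\geq1$ and constants $\Delta$ and $\beta>0$.
For infinitely many $n$, let $H_n$ be a connected graph with $n$ nodes and maximum degree at most $\Delta$ such that
\begin{enumerate}
    \item[(i)] any rearrangement on $H_n$ is possible in $\mathcal{O}(n^{2/3})$ steps, and
    \item[(ii)] $H_n$ contains $r$ disjoint copies of length $N$ with $\mathcal{O}(n^{2/3})$ missing nodes in total, where $r\to\infty$, $r\in\mathcal{O}(\log n)$ and $rN\geq\beta n$.
\end{enumerate}
Then
\[
    \MS\Bigl(H_n,K_n,\Bigl(\frac{T}{\beta\Gamma}+4\kappa\Bigr)n\Bigr)\leq\Bigl(\frac{S}{2\Gamma}+o(1)\Bigr)n^2.
\]
\end{proposition}
\begin{proof}
Fix a small $\gamma>0$ and let $n$ be large.
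The constants in terms of the form $\mathcal{O}(\gamma)$ depend only on the pattern.
By (ii), we have $N\in\Theta(n/r)$.

\textbf{Runs.}
Let $J=\lfloor\gamma N\rfloor$.
A \emph{run} performs $J$ periods in all $r$ copies in parallel, omitting swaps with an endpoint outside $B\times[N]$.
It takes $TJ$ steps and at most $rSNJ$ swaps.
Choose a constant $\rho\geq1$ that bounds $|a|$ for all fixed offsets, as well as the displacement in $x$ of any token at any time within one period.
Call a token $(z,x)$ \emph{safe} if $\rho J<x\leq N-\rho J$.
None of its swaps is omitted, so it moves as in the infinite pattern.
Hence, safe tokens of the form~\eqref{eq:progression} with $0\leq j<J$ meet during a run.

\textbf{Cells.}
Let $P$ be a positive common multiple of all nonzero drift differences, and let $g=\lfloor\gamma^2N/P\rfloor$.
Cut $[N]$ into intervals of length $gP$, discarding a shorter remainder.
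A \emph{cell} is a set $\{z\}\times I$, where $z\in B$ and $I$ is a residue class modulo $P$ within one interval.
Each cell has $g$ nodes, counting missing ones, and the number of cells in a copy is bounded independently of $n$.

Consider a contact and integers $x,j$ with
\[
    5\rho\gamma N\leq x\leq N-5\rho\gamma N,\qquad 2\gamma^2N\leq j\leq J-1-2\gamma^2N.
\]
Let $x'=x+a+jd$.
Since $|d|\leq2\rho$, we have $|x'-x|\leq2\rho\gamma N$.
Thus, $(z,x)$ and $(z',x')$ lie in cells whose tokens are all safe.
If $(z,y)$ and $(z',y')$ are any tokens in these two cells, then $y'-y$ differs from $x'-x$ by a multiple of $P$ of absolute value less than $2\gamma^2N$.
Therefore, $y'-y=a+j'd$ for an integer $0\leq j'<J$.
So every token of the first cell meets every token of the second.

Let $F_0$ be the graph on the cells of one copy whose edges are the pairs of cells obtained in this way.
The choices of the contact, $x$ and $j$ give distinct pairs~\eqref{eq:progression}, and hence
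\begin{equation}\label{eq:cells}
    |E(F_0)|\,g^2\geq(1-\mathcal{O}(\gamma))\,\Gamma NJ.
\end{equation}
Let $R=\lceil n/g\rceil+1$.
Then $R\in\Theta(r)$ and $Rg=(1+o(1))n$.
Fewer than $g$ nodes are missing, so the $r$ copies have at most $R$ cells in total.
Let $F$ consist of $r$ disjoint copies of $F_0$, padded with isolated vertices to $R$ vertices.

\textbf{Main phase.}
Split the tokens into $R$ groups of size at most $g$, which we identify with the vertices of $K_R$.
The graph $F$ has bounded degree and $R\to\infty$.
By Theorem~\ref{thm:packing}, $K_R$ contains $k=\lfloor(1-\gamma)\binom R2/|E(F)|\rfloor$ edge-disjoint copies of $F$.
By~\eqref{eq:cells},
\[
    k\leq(1+\mathcal{O}(\gamma))\,\frac{n^2}{2r\Gamma NJ},
\]
and in particular $k\in\mathcal{O}(\log n)$.
Each copy of $F$ assigns a group to each cell.
For each copy in turn, we move the groups to their cells, put all other tokens on the remaining nodes, and perform a run.
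A token that does not fit into its cell because of missing nodes is called \emph{exceptional}.
In total, there are $\mathcal{O}(kn^{2/3})=o(n)$ exceptional tokens.
The runs take at most
\[
    (1+\mathcal{O}(\gamma))\,\frac{S}{2\Gamma}\,n^2\ \text{ swaps}
    \qquad\text{and}\qquad
    (1+\mathcal{O}(\gamma))\,\frac{T}{2\beta\Gamma}\,n\ \text{ steps}.
\]

\textbf{Remaining pairs.}
Since $|E(F)|\in\mathcal{O}(R)$, at most $\gamma R^2$ edges of $K_R$ are uncovered.
They can be split into $R$ matchings.
For each matching, we place every matched pair of groups on a segment of the virtual line of Lemma~\ref{lem:line}, and we run the odd--even network on all these segments in parallel.
This takes at most $10g^2\cdot\gamma R^2=\mathcal{O}(\gamma)n^2$ swaps and $2g\kappa R=(2\kappa+o(1))n$ steps in total.

Next, we run the network once on all single groups in parallel, and once on the set of exceptional tokens.
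This takes $o(n^2)$ swaps and $o(n)$ steps.
Finally, we place the exceptional tokens at one end of the virtual line and move them past all other tokens, each starting one round after the one ahead of it.
This takes $o(n^2)$ swaps and at most $\kappa n$ steps.

Now all pairs have met.
We have used $\mathcal{O}(\log n)$ rearrangements, which by (i) take $o(n)$ steps and therefore $o(n^2)$ swaps in total.
For small $\gamma$, the number of steps is within the stated limit.
The proposition follows since $\gamma$ can be arbitrarily small.
\end{proof}

\section{Bounds on the Number of Swaps for Bounded Degree}\label{sec:bounds}
In this section, we fix $\Delta\geq3$ and prove that the best relative excess over~\eqref{eq:counting} with $\tau n$ steps is of order $1/\tau$.

\subsection{Upper Bounds}
By Proposition~\ref{prop:transfer}, we need a pattern with $\Gamma/S$ close to $2\Delta-2$.
We first describe the idea.
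On a bipartite cubic graph, we cycle through three perfect matchings.
If each matching were swapped in one step, tokens that start on the same side would never meet, and half of the possible meetings would be lost.
We therefore execute each matching as a sweep, and we reverse the direction after every sweep.
Tokens from the same side then meet at the front of the sweep.
Two such trains meet twice per period, and a parity argument shows that these meetings involve different pairs of tokens.

For $h\in\Z$, let $c_h$ be the square of the distance from $h$ to $6\Z$, and let $\delta_h=c_{h-1}-c_h$.
Both sequences have period six, with
\[
    (c_0,\dots,c_5)=(0,1,4,9,4,1),\qquad(\delta_0,\dots,\delta_5)=(1,-1,-3,-5,5,3).
\]
Note that $\delta_0,\dots,\delta_5$ are odd and distinct.
Let $G$ be the graph with nodes $u(h,x)$ and $v(h,x)$ for $h,x\in\Z$ and the three perfect matchings
\begin{align*}
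    E_1&:\quad u(h,x)\sim v(h,x),\\
    E_2&:\quad u(h,x)\sim v(h+1,x),\\
    E_3&:\quad u(h,x)\sim v(h+4,x+c_h).
\end{align*}
In addition, we attach $\Delta-3$ leaves to each of these nodes.
We call $h$ the \emph{height} of $u(h,x)$, $v(h,x)$ and their leaves.
The height of an edge of $E_i$ is that of its endpoint $u(h,x)$.

Let $L\geq42$ be a multiple of six.
The \emph{sweep pattern} uses the part of $G$ with heights $0,\dots,L-1$, and the shift acts on $x$.
Its period consists of six \emph{sweeps}, which use $E_1,E_2,E_3,E_1,E_2,E_3$ in this order.
A sweep has one step for each height, in which all edges of its matching with that height are swapped.
The heights are taken in increasing order in odd sweeps and in decreasing order in even sweeps.
Thus, $T=6L$ and $S\leq6L$.

\begin{lemma}\label{lem:contacts}
The sweep pattern has $\Gamma\geq12(\Delta-1)(L-19)$ contacts.
\end{lemma}
\begin{proof}
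Let $p_h$ and $q_h$ denote the families of tokens starting on $u(h,\cdot)$ and $v(h,\cdot)$.
As long as all heights involved lie in $\{0,\dots,L-1\}$, their tokens with $x=0$ move as follows.
The last column is explained below.
\begin{center}
\begin{tabular}{cllc}
\toprule
after sweep & $p_h$ & $q_h$ & values of $i$\\
\midrule
0 & $u(h,0)$ & $v(h,0)$ & $0,\,1,\,4$\\
1 & $v(h,0)$ & $u(h,0)$ & $0,\,-1,\,-4$\\
2 & $u(h-1,0)$ & $v(h+1,0)$ & $-2,\,-1,\,2$\\
3 & $v(h+3,c_{h-1})$ & $u(h-3,-c_{h-3})$ & $6,\,5,\,2$\\
4 & $u(h+3,c_{h-1})$ & $v(h-3,-c_{h-3})$ & $6,\,7,\,10$\\
5 & $v(h+4,c_{h-1})$ & $u(h-4,-c_{h-3})$ & $8,\,7,\,4$\\
6 & $u(h,\delta_h)$ & $v(h,\delta_{h-3})$ & \\
\bottomrule
\end{tabular}
\end{center}
In this case, $p_h$ and $q_h$ are trains with drifts $\delta_h$ and $\delta_{h-3}$.
Fix one of the $L-19$ values of $h$ with $8\leq h\leq L-12$.
Then the table applies to $p_h,\dots,p_{h+4}$ and to $q_{h-4},\dots,q_{h+10}$.
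We list $12(\Delta-1)$ contacts, using different pairs of trains for different $h$.

\textbf{Leaves.}
The leaves form trains with drift $0$.
Each of $p_h$ and $q_h$ has nonzero drift and visits six nodes that are not shifts of one another.
This gives $12(\Delta-3)$ contacts.

\textbf{Opposite sides.}
A node $u(h,x)$ has a neighbor $v(h',\cdot)$ exactly if $h'-h\in\{0,1,4\}$.
The last column of the table lists the resulting values of $i$ for which $p_h$ is adjacent to $q_{h+i}$ after each sweep.
These are the twelve values with $i-3\in\{\pm1,\pm2,\pm3,\pm4,\pm5,\pm7\}$.
As $i-3$ is not divisible by six, the drifts $\delta_h$ and $\delta_{h+i-3}$ differ.
This gives $12$ contacts.

\textbf{Same side.}
Consider $(p_h,p_{h+i})$ or $(q_h,q_{h+i})$ with $i\in\{1,3,4\}$.
The two drifts are distinct and odd, so their difference $d$ is even and nonzero.
During an odd sweep, there is a time at which the first train has moved and the second has not.
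During an even sweep, there is a time at which the second has moved and the first has not.
The next table shows the positions at such times, read off from the first table, for the tokens starting at $x=0$ and $x=a$.
Its last column gives the offset for which the two positions are adjacent.
\begin{center}
\begin{tabular}{lcllcl}
\toprule
trains & sweep & first token & second token & edge & offset $a$\\
\midrule
$p_h,p_{h+1}$ & 2 & $v(h,0)$ & $u(h,a)$ & $E_1$ & $0$\\
 & 5 & $v(h+4,c_{h-1})$ & $u(h+4,a+c_h)$ & $E_1$ & $\delta_h$\\
\addlinespace
$p_h,p_{h+3}$ & 3 & $v(h+3,c_{h-1})$ & $u(h+2,a)$ & $E_2$ & $c_{h-1}$\\
 & 6 & $v(h+4,c_{h-1})$ & $u(h+3,a+\delta_{h+3})$ & $E_2$ & $c_{h-1}-\delta_{h+3}$\\
\addlinespace
$p_h,p_{h+4}$ & 3 & $v(h+3,c_{h-1})$ & $u(h+3,a)$ & $E_1$ & $c_{h-1}$\\
 & 6 & $v(h+4,c_{h-1})$ & $u(h+4,a+\delta_{h+4})$ & $E_1$ & $c_{h-1}-\delta_{h+4}$\\
\addlinespace
$q_h,q_{h+1}$ & 1 & $u(h,0)$ & $v(h+1,a)$ & $E_2$ & $0$\\
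 & 4 & $u(h-3,-c_{h-3})$ & $v(h-2,a-c_{h-2})$ & $E_2$ & $-\delta_{h-2}$\\
\addlinespace
$q_h,q_{h+3}$ & 2 & $u(h,0)$ & $v(h+4,a)$ & $E_3$ & $c_h$\\
 & 5 & $u(h-4,-c_{h-3})$ & $v(h,a-c_h)$ & $E_3$ & $c_h+\delta_{h-3}$\\
\addlinespace
$q_h,q_{h+4}$ & 1 & $u(h,0)$ & $v(h+4,a)$ & $E_3$ & $c_h$\\
 & 4 & $u(h-3,-c_{h-3})$ & $v(h+1,a-c_{h+1})$ & $E_3$ & $c_h-\delta_{h+1}$\\
\bottomrule
\end{tabular}
\end{center}
For each pair of trains, the two offsets differ by an odd number, so they are distinct modulo $d$.
This gives $12$ further contacts, and the total is $12(\Delta-3)+24=12(\Delta-1)$.
\end{proof}

We now turn $G$ into a finite hardware graph $H_n$ for each large $n$.
Let $\Lambda=\lceil\log n\rceil$, let $m$ be maximal with $2(\Delta-2)\Lambda m^2\leq n$, and let $N=m^2$.
Take the part of $G$ with $0\leq h<\Lambda$ and $x\in[N]$.
For each $x$, the edges of $E_1\cup E_2$ form a path from the \emph{bottom end} $v(0,x)$ to the \emph{top end} $u(\Lambda-1,x)$.
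Both ends have degree $\Delta-2$.
We are $\mathcal{O}(\Lambda m)=o(N)$ nodes short of $n$, so we extend that many paths by one new top end each.
Finally, we identify $[N]$ with the $m\times m$ grid.
We join the bottom ends of horizontal neighbors and the top ends of vertical neighbors.
The resulting graph $H_n$ is connected and has maximum degree $\Delta$.
This gives our first main result.

\begin{theorem}\label{thm:upper}
For every $\Delta\geq3$, there is a $\tau_0$ such that the graphs $H_n$ satisfy
\[
    \MS(H_n,K_n,\tau n)\leq\Bigl(1+\frac{60}{\tau}+o(1)\Bigr)\frac{n^2}{4\Delta-4}
\]
for every constant $\tau\geq\tau_0$.
In particular, $\MS(H_n,K_n)=(1+o(1))\,n^2/(4\Delta-4)$.
\end{theorem}
\begin{proof}
We apply Proposition~\ref{prop:transfer} to the sweep pattern.
The $N$ paths with their leaves are clusters of size $\mathcal{O}(\log n)$, so Lemma~\ref{lem:clusters} gives (i).
Since $c_h$ has period six, consecutive blocks of $L$ heights form $r=\lfloor\Lambda/L\rfloor$ disjoint copies of length $N$.
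Thus, (ii) holds with $\beta=1/(2\Delta L)$.
By Lemma~\ref{lem:contacts},
\[
    \frac{T}{\beta\Gamma}\leq\frac{\Delta L^2}{(\Delta-1)(L-19)}\leq3L
    \qquad\text{and}\qquad
    \frac{S}{2\Gamma}\leq\Bigl(1+\frac{19}{L-19}\Bigr)\frac{1}{4\Delta-4}.
\]
Let $L$ be the largest multiple of six with $3L+4\kappa\leq\tau$.
If $\tau$ is large in terms of $\Delta$, then $L\geq42$ and $19/(L-19)\leq60/\tau$.
The last claim follows from~\eqref{eq:counting}, since $H_n$ does not depend on $\tau$.
\end{proof}

\subsection{Lower Bounds}
The sweep pattern becomes slower as it becomes more efficient.
We now show that this is unavoidable.
For a connected graph $H$ with at least three nodes, define
\[
    D=\max\{\deg(v)+\deg(w)-2:\ vw\in E\}.
\]
If $H$ is triangle-free, this is the parameter $\Delta'(H)$ of~\cite{SW}.
For an instance $(H,A)$, let $\mu=(|C|-|E|)/D$.
Then $\MS(H,A)\geq\mu$ by~\cite[Lemma~3.7]{SW}.

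Fix a solution with steps $M_1,\dots,M_t$ and $s$ swaps.
Two edges are \emph{adjacent} if they share exactly one node.
A swap on an edge $e$ is a \emph{repeat} if $e$ was swapped before and no adjacent edge has been swapped since.
Otherwise, it is \emph{fresh}.
Repeats can be useful, but a solution cannot rely on them alone.

\begin{lemma}\label{lem:fresh}
There are at least $\mu/4$ fresh swaps.
\end{lemma}
\begin{proof}
Fix an edge $e=vw$, and mark the steps that contain a fresh swap on an edge adjacent to $e$.
Before the first marked step, $e$ holds its initial pair of tokens.
Now consider the placements after a marked step and before the next one, if any.
In this range, all swaps on edges adjacent to $e$ are repeats.
Until $e$ itself is swapped, each of $v$ and $w$ therefore alternates between at most two tokens.
Once $e$ is swapped, the next swap on an adjacent edge is fresh, so the pair on $e$ does not change again in this range.
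Thus, each marked step accounts for at most four pairs on $e$.
A fresh swap marks a step for at most $D$ edges, so $s'$ fresh swaps allow at most $|E|+4Ds'$ pairs to meet.
\end{proof}

A \emph{stay} is a triple $(v,a,b)$ with $a<b$ such that the node $v$ is swapped in steps $a$ and $b$, but not in between.
Its \emph{length} is $b-a$, and it is \emph{proper} if it ends with a fresh swap.
Two stays are \emph{linked} if they start with the same swap or end with the same swap.
A proper stay is \emph{minimal} if no stay linked to it is shorter.

\begin{lemma}\label{lem:stays}
If $\mu\geq4n$, then there are at least $\mu^2/(64nt)$ minimal stays.
\end{lemma}
\begin{proof}
Let $W$ and $X$ be the numbers of proper and of minimal stays.
A fresh swap ends a stay at each of its nodes that has been swapped before.
By Lemma~\ref{lem:fresh}, $W\geq\mu/2-n\geq\mu/4$.

Every stay is linked to at most two others.
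The two stays that end with a repeat also start with the same swap, so they are linked only to each other.
Hence, proper stays are linked only to proper stays.
From a proper stay of length at most $\ell$, we reach a minimal stay by passing to a shorter linked stay at most $\ell-1$ times.
It follows that at most $2\ell X$ proper stays have length at most $\ell$.
The stays at one node have total length at most $t$, and thus
\[
    nt\geq\sum_{\ell\geq0}\max\{W-2\ell X,\,0\}\geq\int_0^{W/(2X)}(W-2\ell X)\,d\ell=\frac{W^2}{4X}.\qedhere
\]
\end{proof}

Each minimal stay forces a lost meeting, which yields our second main result.

\begin{theorem}\label{thm:lower}
For every TMP instance $(H,A)$ with $\mu\geq4n$ and every $t>0$, we have
\[
    \MS(H,A,t)\geq\mu+\frac{\mu^2}{256\,Dnt}.
\]
\end{theorem}
\begin{proof}
An \emph{event} is a pair $(e,k)$ such that $e\in E\setminus M_k$ has an endpoint that is swapped in step $k$.
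The event is \emph{double} if both endpoints are swapped.
It is \emph{stale} if the two tokens on $e$ after step $k$ have met before.
Let $Y$ and $Z$ be the numbers of double and of stale events.
Each swap causes at most $D$ events, and a double event is caused by two swaps.
Thus, there are at most $Ds-Y$ events.
Each pair in $C$ that is not adjacent initially has its own event that is not stale.
Therefore,
\begin{equation}\label{eq:waste}
    D\mu=|C|-|E|\leq Ds-Y-Z.
\end{equation}
Let $(v,a,b)$ be a minimal stay, with $uv\in M_a$ and $vw\in M_b$.
By minimality, neither $u$ nor $w$ is swapped strictly between steps $a$ and $b$.
Since the stay is proper, this implies $u\neq w$, so $(vw,a)$ and $(uv,b)$ are events.
If $w$ is swapped in step $a$, the first is double.
If $u$ is swapped in step $b$, the second is double.
Otherwise, the tokens on $v$ and $w$ before step $a$ are on $u$ and $v$ after step $b$, and the second event is stale.

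An event $(e,k)$ arises in this way only from stays that start or end in step $k$ at an endpoint of $e$.
There are at most four of these.
Lemma~\ref{lem:stays} gives $Y+Z\geq\mu^2/(256nt)$, and the theorem follows from~\eqref{eq:waste}.
\end{proof}

\begin{corollary}\label{cor:tradeoff}
Fix $\Delta\geq3$.
Let $\MS_\Delta(n,t)$ be the minimum of $\MS(H,K_n,t)$ over all connected graphs $H$ with $n$ nodes and maximum degree at most $\Delta$.
For every constant $\tau\geq\tau_0$, as $n\to\infty$,
\[
    1+\frac{1}{2048(\Delta-1)^2\,\tau}-o(1)\ \leq\ \frac{\MS_\Delta(n,\tau n)}{n^2/(4\Delta-4)}\ \leq\ 1+\frac{60}{\tau}+o(1).
\]
Consequently, $\MS_\Delta(n,t(n))=(1+o(1))\,n^2/(4\Delta-4)$ if and only if $t(n)/n\to\infty$.
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper}.
The lower bound is Theorem~\ref{thm:lower} with $D\leq2\Delta-2$ and $\mu\geq(1-o(1))\,n^2/(4\Delta-4)$.
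For the last claim, note that $\MS_\Delta(n,t)$ is non-increasing in $t$.
If $t(n)/n\to\infty$, the upper bound applies for every $\tau$.
Otherwise, the lower bound applies for some fixed $\tau$ and infinitely many $n$.
\end{proof}

\section{Standard Hardware Graphs}
We now turn to prescribed hardware.
Section~\ref{sec:lattices} treats the complete algorithm graph on planar lattices, and Section~\ref{sec:line} treats other algorithm graphs on the line.

\subsection{Planar Lattices}\label{sec:lattices}
The \emph{square grid} has the nodes $(i,j)\in[m]^2$, where $i$ is the row and $j$ is the column.
The \emph{hexagonal lattice} arises from it by deleting the edge between $(i,j)$ and $(i+1,j)$ whenever $i+j$ is odd.
The \emph{heavy-hex lattice} arises from the hexagonal lattice by subdividing every edge once.
For large $m$, these graphs have $D=6$, $4$ and $3$, respectively.
In each case, $n$ denotes the total number of nodes.

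\begin{theorem}\label{thm:lattices}
There is a constant $\tau$ such that each of these three lattices $H$ satisfies, as $n\to\infty$,
\[
    (1-o(1))\,\frac{n^2}{2D}\leq\MS(H,K_n)\leq\MS(H,K_n,\tau n)\leq(1+o(1))\,\frac{n^2}{2(D-1)}.
\]
\end{theorem}
\begin{proof}
The lower bound is~\cite[Lemma~3.7]{SW}.
For the upper bound, we use a pattern on the infinite path $\dots,(0,x),(1,x),(0,x+1),\dots$ with attached leaves.
For the square grid, every path node has two leaves, and for the hexagonal lattice it has one.
For the heavy-hex lattice, the nodes $(0,x)$ have one leaf and the nodes $(1,x)$ have none.
In all cases, there are $D-2$ leaves for each $x$.

The period first swaps all pairs $(0,x),(1,x)$ and then all pairs $(1,x),(0,x+1)$, so $S=T=2$.
The trains $0$ and $1$ have drifts $1$ and $-1$.
They have two contacts with each other, with offsets $0$ and $-1$, and each has a contact with every train of leaves.
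Hence, $\Gamma=2(D-1)$.

It remains to check the conditions of Proposition~\ref{prop:transfer}.
For (i), split $[m]$ into intervals of length two or three, and take products of two intervals as clusters.
A subdivision node joins the cluster of one of its neighbors.
Any two consecutive rows are joined in one of any two consecutive columns, so Lemma~\ref{lem:clusters} applies with bounded $c$.

For (ii), take the segment from column $2$ to column $m-1$ in every row $i<m$ with $i\equiv2\pmod3$.
Join the segments in rows $i$ and $i+3$, alternately on the left and on the right, by a path within rows $i,\dots,i+3$ and the two outermost columns.
This gives one path with $\Theta(n)$ nodes.
For its nodes in columns $3,\dots,m-2$, the vertical neighbors are distinct and lie off the path, so they can serve as leaves.
In the heavy-hex lattice, we use the subdivided path, and the leaves are the subdivision nodes of the same vertical edges.
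Only $\mathcal{O}(m)$ leaves are missing.
Cutting the path into $\lceil\log n\rceil$ pieces with the same even number of nodes, and discarding $\mathcal{O}(\log n)$ nodes, gives (ii).
\end{proof}

\subsection{The Cost of Step Optimality}\label{sec:line}
In Corollary~\ref{cor:tradeoff}, limiting the steps only affects the leading constant.
For other algorithm graphs, it can change the order of magnitude.
We start with a simple upper bound on this effect.

\begin{lemma}\label{lem:ratio}
For every TMP instance $(H,A)$ and every $\lambda\geq1$, we have
\[
    \MS(H,A,\lambda\,\MT(H,A))\leq\max\Bigl\{1,\frac{n}{2\lambda}\Bigr\}\,\MS(H,A).
\]
\end{lemma}
\begin{proof}
If $\MS(H,A)\leq\lambda\,\MT(H,A)$, we can perform a swap-optimal solution with one swap per step.
Otherwise, a step-optimal solution has at most $\frac n2\MT(H,A)\leq\frac{n}{2\lambda}\MS(H,A)$ swaps.
\end{proof}

This bound is tight up to a constant factor, even if $H$ is the path $P_n$ and $A$ is a tree.

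\begin{theorem}\label{thm:line}
There is a constant $c>0$ such that for all $n\geq4$ and $1\leq\lambda\leq n$, some tree $A$ satisfies
\[
    \MS(P_n,A,\lambda\,\MT(P_n,A))\geq c\,\frac n\lambda\,\MS(P_n,A)>0.
\]
\end{theorem}
\begin{proof}
If $\lambda>n/8000$, the claim holds for a star with $c=1/8000$.
Otherwise, let $k=\lfloor n/(200\lambda)\rfloor\geq40$.
Let $A$ be a subdivided star with a center and $k$ legs whose sizes differ by at most one.
Each leg has at most $2n/k\leq n/20$ tokens.
Since $A$ is not a path, $\MS(P_n,A)>0$.

\textbf{Few swaps.}
Place the center at one end of the line, followed by the legs one after another.
Moving the center to the other end gives $\MS(P_n,A)\leq n$.

\textbf{Few steps.}
Place the tokens in order of their distance from the center in $A$, breaking ties by a fixed order of the legs with longer legs first.
Then neighbors in $A$ are at distance at most $k$ on the line.
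Cut the line into blocks of $k$ nodes, the last of which may be shorter.
Run the odd--even network on the pairs of blocks $(1,2),(3,4),\dots$, undo it, and run it on $(2,3),(4,5),\dots$.
This shows $\MT(P_n,A)\leq6k$.

\textbf{Not both.}
Consider any solution with $t\leq6\lambda k\leq0.03n$ steps, and let $\sigma(p)$ be the number of swaps involving the token $p$.
Tokens $p$ and $q$ that meet must start at distance at most $\sigma(p)+\sigma(q)+1\leq2t+1\leq0.07n$.
At least $0.4n$ tokens start at distance at least $n/4$ from the center token, and they belong to at least $k/5$ legs.
In such a leg, let $p_1,\dots,p_j$ be the path from the neighbor of the center to such a token.
The triangle inequality gives
\[
    \frac n4\leq0.07n+\sum_{i<j}\bigl(\sigma(p_i)+\sigma(p_{i+1})+1\bigr)\leq0.12n+2\sum_{i\leq j}\sigma(p_i).
\]
Thus, the tokens of this leg move at least $n/16$ times in total.
A swap moves two tokens, so the solution has at least $kn/160\geq(k/160)\,\MS(P_n,A)$ swaps.
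The theorem follows from $k\geq n/(400\lambda)$.
\end{proof}

For $\lambda=1$, this shows that the near-optimality of step-optimal solutions observed in~\cite[Section~5.2]{SW} does not hold in the worst case, where the ratio is $\Theta(n)$.

\section{Conclusion}
We have shown that, for every fixed $\Delta\geq3$, the degree-based swap bound of Stargalla and Wagner has the best possible leading constant.
On suitable hardware, it is attained with any superlinear number of steps, and for large constants $\tau$ the best relative excess with $\tau n$ steps is $\Theta_\Delta(1/\tau)$.
For arbitrary algorithm graphs, we determined the worst-case cost of limiting the steps up to a constant factor.

The following questions remain open:
\begin{itemize}
    \item What is the asymptotic number of swaps for $K_n$ on the square grid? It lies between $n^2/12$ and $n^2/10$. By Proposition~\ref{prop:transfer}, a pattern with $\Gamma/S>5$ that fits into the grid as in (ii) would improve the upper bound.
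    \item Can~\eqref{eq:counting} be attained on planar hardware graphs?
    \item What is the best coefficient of $1/\tau$ in Corollary~\ref{cor:tradeoff}, and how does it depend on $\Delta$?
\end{itemize}

\appendix
\section{Proofs of the Routing Lemmas}\label{app:routing}
Both proofs use the following operation.
The tokens at the ends of a path with $\ell$ edges can be exchanged with $2\ell-1$ swaps, by moving the first token to the far end and then moving the second one back.
The two tokens meet, and all other tokens return to their nodes.

\begin{proof}[Proof of Lemma~\ref{lem:line}]
By Sekanina's theorem~\cite{Sek}, the nodes of a connected graph can be ordered such that consecutive nodes have distance at most three.
Fix a shortest path from each node to its successor.
An exchange along such a path takes at most five swaps.
Two of these paths can intersect only if their first nodes have distance at most six.
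Hence, greedy coloring splits them into classes of pairwise disjoint paths, and the number of classes is bounded in terms of $\Delta$.
We carry out a round class by class, with five steps per class.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clusters}]
Every permutation is a product of two involutions, so it suffices to perform a set of disjoint transpositions of nodes.
Each transposition shares a cluster with fewer than $2c$ others.
We can therefore split them into $2c$ classes such that each cluster is involved in at most one transposition per class.

Consider one class.
The transpositions within a cluster are performed in parallel in $\mathcal{O}(c)$ steps.
For the others, choose a representative node in each cluster, namely the node to be transposed if there is one.
It remains to permute the tokens on the representatives.
Any permutation on the $m\times m$ grid can be routed in $\mathcal{O}(m)$ steps~\cite{ACG}.
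We simulate a swap on the grid by an exchange of two representatives along a path inside their two clusters.
One step on the grid thus takes $\mathcal{O}(c)$ steps on $H$, which gives $\mathcal{O}(c^2m)$ steps in total.
\end{proof}

\end{document}
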